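\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}

\title{A sharp hub threshold for multi-modal cascade size distributions on finite trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When does the size of a cascade on a finite network have more than one likely value?
Exact computations on trees show distributions with several modes, even away from phase transitions, and point to hubs as the cause.
We determine how large these hubs have to be.
We allow every tree with $N$ nodes and all response functions under which each node is initially active with probability at least $q$ and immune with probability at least $q$. Let
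\[
\Delta^*(N)=\sqrt{\log N}\,\exp\sqrt{2\gamma\log N},\qquad \gamma=\log\frac{\pi}{2(1-2q)^2}.
\]
If the maximal degree is $o(\Delta^*(N))$, the cascade size obeys a Gaussian local limit theorem.
If degrees may exceed $\Delta^*(N)$ by any diverging factor, its distribution can split into arbitrarily many separated modes.
The threshold is thus sharp up to a constant factor, and it is smaller than every power of $N$.
For arbitrary maximal degree $\Delta$, we show that the number of active nodes has variance $O(\Delta N)$ and Gaussian tail bounds on the scale of its own standard deviation.
We also give a necessary and sufficient condition for a Gaussian limit, which can be evaluated by message passing.
\end{abstract}

Threshold cascades model the spread of failures, opinions and infections \cite{Granovetter,Watts}.
Most of their theory concerns the average final size.
Laws of large numbers are understood in terms of local limits \cite{DPS}, and central limit theorems are known on random graphs \cite{JL,ABC}.
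On a given finite network, however, the average can be a poor summary.
Broad and multi-modal distributions occur on stars and complete networks \cite{BHS}, and the complete case has recently been analyzed in detail \cite{Fontanari}.
Simulations of percolation and epidemics on inhomogeneous networks also find non-Gaussian limits \cite{NH}.

Burkholz \cite{Burkholz} made the full distribution computable on every finite tree with an algorithm called subtree distribution propagation.
It was later extended to weighted independent cascades \cite{BQ}.
She found several modes at non-critical parameters, attributed them to the activation of hubs, and noted that the shape of the distribution is not clear before it has been computed.
This raises three questions.
Are hubs necessary for multiple modes?
How large must they be?
And how heavy can the tails become?

There is reason to doubt that hubs are necessary.
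Threshold cascades on infinite regular trees have discontinuous phase transitions \cite{CLR,BS}.
Moreover, for Markov chains indexed by a tree of bounded degree, the state of the root dominates the fluctuations beyond the Kesten--Stigum bound \cite{KS}.
The Ising model on a Cayley tree is the standard example \cite{MZ}.
The concentration inequalities of Kontorovich \cite{Kontorovich} and Shriver \cite{Shriver} for such chains accordingly give fluctuations of order $\sqrt N$ only if the interaction is weak compared with the branching.

We answer the three questions for all trees and all response functions with a fixed amount of noise.
No assumption on the strength of the interaction is needed, because cascades on undirected trees turn out to satisfy a bound of Kesten--Stigum type automatically.
Hubs are therefore necessary.
A single star would need degree of order $\sqrt N$ to change the shape of the distribution, but a hierarchy of much smaller hubs can do the same.
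Our main result (Theorem~\ref{thm:hub}) finds the smallest degree at which this happens.

\section*{Cascade model framework}

We use the framework of \cite{Burkholz}.
An undirected network $G=(V,E)$ has $N\ge2$ nodes with degrees $d_v\le\Delta$.
Unless stated otherwise, $G$ is a tree.
Each node draws an independent threshold $\theta_v$ according to its response function $R_v$, so that $\Prob(\theta_v=a)=R_v(a)$ for $0\le a\le d_v$ and $\Prob(\theta_v=\infty)=R_v(d_v+1)$.
A node becomes active once at least $\theta_v$ of its neighbors are active, and then stays active.
We call it a \emph{seed} if $\theta_v=0$ and \emph{immune} if $\theta_v=\infty$.
With $s_v\in\{0,1\}$ the final state of $v$, we write
\[
S=\sum_v s_v,\qquad \rho=S/N,\qquad \sigma^2=\Var S,\qquad \hat S=(S-\E S)/\sigma .
\]
Our only assumption is that, for a fixed $q\in(0,1/2)$,
\begin{equation}\label{eq:noise}
\Prob(v\text{ is a seed})\ge q\quad\text{and}\quad \Prob(v\text{ is immune})\ge q\qquad\text{for all }v\in V.
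\end{equation}
The response functions may differ between nodes, depend on $N$, and be tuned to criticality.
Throughout, $c$ and $C$ denote positive constants that depend only on $q$ and may change from line to line.

\section*{Width and tail risk}

Let $J(y,u)$ be the increase in the activation probability of $u$ when $y$ is changed from an immune node into a seed. We define
\[
A_y=\sum_u J(y,u),\qquad W=\sum_y A_y^2,\qquad \alpha=\frac{\max_y A_y}{\sqrt W}.
\]
Thus $A_y\ge1$ is the mean size of the \emph{avalanche} caused by $y$.
All $A_y$ can be computed in two passes through the tree.

These numbers determine the width of the distribution, since $qW/2\le\sigma^2\le W/4$.
The width in turn controls the tails: a deviation of $t$ standard deviations has probability at most $2e^{-ct^2}$, whatever the degrees.
Finally, $W\le C\Delta N$ (Theorem~\ref{thm:tail}). Together, these statements bound the tail risk on every tree by
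\[
\Prob\big(|\rho-\E\rho|\ge x\big)\le 2\exp\big(-c\,x^2N/\Delta\big).
\]

The bound on $W$ rests on a reciprocity.
A node passes an activation from one neighbor to another exactly when the remaining neighbors leave it one short of its threshold.
This event is the same for both directions.
Hence a node influences its branches only as much as they influence the node.
The second kind of influence is limited, because a single binary variable cannot be strongly correlated with many independent ones.

\section*{The hub threshold}

The avalanches also determine whether the distribution is asymptotically Gaussian.
This is the case if and only if $\alpha\to0$ (Theorem~\ref{thm:clt}).
The hub threshold is therefore the solution of an extremal problem: how large can $\alpha$ be for given $N$ and $\Delta$?
We put
\[
\kappa=\frac2\pi(1-2q)^2,\qquad \gamma=\log\frac1\kappa,\qquad \Delta^*(N)=\sqrt{\log N}\,e^{\sqrt{2\gamma\log N}},
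\]
and prove that $\alpha^2\le C\Delta/\Delta^*(N)$.
For $\Delta=o(\Delta^*(N))$, even the individual probabilities $\Prob(S=j)$ follow the Gaussian density.
Conversely, any degree bound that is much larger than $\Delta^*(N)$ admits trees with arbitrarily many modes (Theorem~\ref{thm:hub}).

The following heuristic explains the formula.
Take a layered tree in which the nodes at height $j$ have $k_j$ children and follow their majority.
A noisy majority retains a fraction $\kappa$ of the squared correlation with its inputs.
Layer $j$ then contributes about $Nk_j\kappa^j$ to the variance, and a root of degree $\Delta$ above $h$ layers contributes about $N\Delta\kappa^h$.
The root should dominate.
Small degrees $k_j$ require many layers, which weakens the root, while large degrees make the lower layers too noisy.
The best compromise is $k_j\approx\kappa^{-j}$.
It gives $\log N\approx\gamma h^2/2$, and the root dominates once $\Delta\gg h\kappa^{-h}\approx\Delta^*(N)$.
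The main work is to show that no irregular tree and no other response function does better.

\section*{Examples}

The experiments in \cite{Burkholz} use normally distributed fractional thresholds with mean and standard deviation $0.5$.
They satisfy \eqref{eq:noise} with $q=0.158$.
The threshold density stays below $1$, which implies $A_v\le1+d_v$ (see Methods).
For this smooth response, Theorem~\ref{thm:clt} gives a Gaussian limit on all trees with $\Delta=o(\sqrt N)$.
The tree on which several modes were observed has $\Delta/\sqrt N\approx5$.
The small threshold $\Delta^*(N)$ is attained by steep responses, such as majority rules.

Theorem~\ref{thm:loops} makes the interpretation of the modes in \cite{Burkholz} precise on the macroscopic scale.
On every tree, the final states of the $n$ nodes of largest degree determine $\rho$ up to a mean squared error of $C/\log n$, independently of $N$.

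The same theorem shows that loops change the picture.
A loop of length four can act as a one-way link and so break the reciprocity.
For small $q$, this yields networks of maximal degree $5$ with $\sigma^2\ge N^{2-\varepsilon}$.
The tree distribution approximation of \cite{Burkholz} replaces such a network by a spanning tree with independently lowered thresholds.
By Theorem~\ref{thm:tail}, it predicts a variance of order $N$ there.

\section*{Discussion}

On trees with noise, multiple modes come from hubs and cannot be produced by tuning the response functions alone.
Below the hub threshold, the mean and the variance describe the whole distribution up to a vanishing error in total variation.
Separated modes on the scale $\sigma$ become possible beyond degree $\Delta^*(N)$.
Likely outcomes that differ by a fixed amount in $\rho$ require degrees of order $N$.

Our results have several limits.
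The local limit theorem does not exclude local maxima of negligible height, for instance far in the tails.
We have not optimized the dependence of the constants on $q$, nor the rate in Theorem~\ref{thm:clt}.
Some noise assumption is needed for the tail bound, as one sees from a star whose center is a seed with probability $1/N$ and immune otherwise.
Finally, a node has to count all its neighbors equally, so directed and weighted models such as those in \cite{BQ} are not covered.
It would be interesting to know which networks with loops retain enough reciprocity for a similar theory.

\section*{Methods}

\subsection*{Cascade models}

In the threshold model with distribution functions $F_v$, we have $R_v(0)=F_v(0)$, $R_v(d_v+1)=1-F_v(1)$, and $R_v(a)=F_v(a/d_v)-F_v((a-1)/d_v)$ otherwise.
Assumption \eqref{eq:noise} means $F_v(0)\ge q$ and $F_v(1)\le1-q$.
The independent cascade model of \cite{Burkholz} with parameter $p\in(0,1)$ satisfies \eqref{eq:noise} if the degrees are bounded.
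It does so for arbitrary degrees if each node is in addition immune with a fixed probability in $(0,1)$.

\subsection*{Avalanche propagation}

For neighbors $z\sim w$, the \emph{branch} of $z$ seen from $w$ is the component of $G-w$ that contains $z$.
Let $m_{z\to w}$ be the final state of $z$ when $w$ is immune.
It depends only on the thresholds in that branch.
Until $w$ activates, its branches evolve as if $w$ were immune. Hence
\begin{equation}\label{eq:bp}
s_w=\ind\Big\{\theta_w\le\sum_{z\sim w}m_{z\to w}\Big\},\qquad
m_{w\to y}=\ind\Big\{\theta_w\le\sum_{z\sim w,\,z\ne y}m_{z\to w}\Big\}.
\end{equation}
For distinct neighbors $y,z$ of $w$, let
\[
\beta_w(y)=\Prob\Big(\theta_w-\sum_{n\sim w,\,n\ne y}m_{n\to w}=1\Big),\qquad
\beta_w(y,z)=\Prob\Big(\theta_w-\sum_{n\sim w,\,n\ne y,z}m_{n\to w}=1\Big).
\]
Reciprocity is the identity $\beta_w(y,z)=\beta_w(z,y)$.
Let $a(y,w)$ be the sum of $J(y,u)$ over the branch of $w$ seen from $y$. By Lemma~\ref{lem:path} below,
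\begin{equation}\label{eq:rec}
a(y,w)=\beta_w(y)+\sum_{z\sim w,\,z\ne y}\beta_w(y,z)\,a(w,z),\qquad A_y=1+\sum_{w\sim y}a(y,w).
\end{equation}
Recursions of this kind are known for avalanches on the Bethe lattice \cite{SSD}.
They are solved by one pass towards a root and one pass back.

If every $F_v$ has density at most $1$, then $\beta_w(y)$ and $\beta_w(y,z)$ are at most $1/d_w$.
Induction in \eqref{eq:rec} gives $a(y,w)\le1$, so $A_y\le1+d_y$ and $\alpha\le(1+\Delta)/\sqrt N$.

\subsection*{The shape of the distribution}

All statements assume \eqref{eq:noise}.
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $d_W$ for the $L^1$ Wasserstein distance.

\begin{theorem}[Width and tails]\label{thm:tail}
On every tree,
\[
\tfrac q2N\le\tfrac q2W\le\sigma^2\le\tfrac14W\le C\Delta N,
\qquad\text{and}\qquad
\Prob(|\hat S|\ge t)\le2e^{-ct^2}\quad\text{for all }t\ge0.
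\]
\end{theorem}

\begin{theorem}[Gaussian criterion]\label{thm:clt}
On every tree, $d_W(\hat S,\mathcal N(0,1))\le C\alpha^{1/4}$.
Along a sequence of trees with $N\to\infty$, $\hat S$ converges in distribution to $\mathcal N(0,1)$ if and only if $\alpha\to0$.
\end{theorem}

\begin{theorem}[Hub threshold]\label{thm:hub}
\leavevmode
\begin{enumerate}
\item[(a)] On every tree, $\alpha^2\le C\Delta/\Delta^*(N)$.
\item[(b)] Along every sequence of trees with $N\to\infty$ and $\Delta=o(\Delta^*(N))$,
\[
\sup_{j\in\mathbb Z}\Big|\sigma\,\Prob(S=j)-\phi\Big(\frac{j-\E S}{\sigma}\Big)\Big|\longrightarrow0 .
\]
\item[(c)] Let $m\ge1$ be an integer and let $D_N/\Delta^*(N)\to\infty$.
For all large $N$, there are trees with $N$ nodes and maximal degree at most $D_N$, and response functions satisfying \eqref{eq:noise}, such that $\hat S$ converges to the uniform distribution on $2^m$ equally spaced points.
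\end{enumerate}
\end{theorem}

\begin{theorem}[Hub states and loops]\label{thm:loops}
\leavevmode
\begin{enumerate}
\item[(a)] Let $G$ be any network and $K\subseteq V$ a set such that $G-K$ is a forest with degrees at most $D$, where $D\ge1$.
There is a function $\mu$ of the final states $s_K=(s_v)_{v\in K}$ such that
\[
\Prob\Big(|S-\mu(s_K)|\ge C\sqrt{DN(|K|+t)}\Big)\le2e^{-t}\qquad\text{for all }t\ge0.
\]
\item[(b)] On a tree, let $K$ consist of $n\ge2$ nodes of largest degree. Then $\E\Var(\rho\mid s_K)\le C/\log n$.
\item[(c)] For every $\varepsilon>0$, there are $q>0$ and arbitrarily large networks of maximal degree $5$, whose only cycles are edge-disjoint $4$-cycles, with $\sigma^2\ge N^{2-\varepsilon}$.
\end{enumerate}
\end{theorem}

The proofs follow in the Supplementary Information.

\section*{Supplementary Information}

\subsection*{S1. Preliminaries}

To \emph{pin} a node to $1$ or $0$ means to make it a seed or immune.
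For the remaining nodes, this amounts to deleting the pinned ones and lowering each threshold by the number of neighbors pinned to $1$.
We therefore allow thresholds in $\mathbb Z\cup\{\infty\}$ and call $v$ a seed if $\theta_v\le0$.
The remaining cascade again satisfies \eqref{eq:noise}.

Final states are nonincreasing functions of the thresholds, and pinning nodes to their own final states changes no final state.
Furthermore,
\begin{equation}\label{eq:pin}
\text{pinning $k$ nodes other than $y$ increases $J(y,u)$ by at most a factor $q^{-k}$.}
\end{equation}
Indeed, $J(y,u)$ is the expectation of a nonnegative function of the thresholds other than $\theta_y$, and pinning is conditioning on an event of probability at least $q^k$.

We use three classical results.
\begin{enumerate}
\item[(T1)] Let $Z$ be a sum of independent Bernoulli variables with mean $\mu$ and variance $s^2>0$. For $j\in\mathbb Z$ and $t=(j-\mu)/s$, we have $\Prob(Z\ge j)=1-\Phi(t)+O(1/s)$ and $\Prob(Z=j)=\phi(t)/s+O(1/s^2)$, with absolute constants (see \cite{Pitman}).
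\item[(T2)] For independent centered $Y_i$ with total variance $\tau^2>0$, we have $d_W(\sum Y_i,\mathcal N(0,\tau^2))\le\tau^{-2}\sum\E|Y_i|^3$ \cite{Goldstein}.
\item[(T3)] Two bounded nonincreasing functions of independent variables have nonnegative covariance \cite{Harris}.
\end{enumerate}

\subsection*{S2. The variance}

\begin{lemma}\label{lem:path}
Let $u=v_0,\dots,v_n=v$ be a path. Put $r_i=\theta_{v_i}-\sum_z m_{z\to v_i}$, where $z$ runs over the neighbors of $v_i$ that are not on the path. Then
\[
J(v_j,u)=\prod_{i<j}\Prob(r_i=1),\qquad \Cov(s_u,s_v)\le\frac14\sum_{j=0}^nJ(v_j,u)J(v_j,v).
\]
Moreover, $qW/2\le\sigma^2\le W/4$.
\end{lemma}

\begin{proof}
The $r_i$ are independent.
By \eqref{eq:bp}, $s_u=1$ if and only if some $r_i$ differs from $1$ and the first such value is at most $0$.
Thus switching $v_j$ from immune to seed changes $s_u$ exactly when $r_0=\dots=r_{j-1}=1$.
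This proves the product formula, and \eqref{eq:rec} follows from it.

Let $p_i=\Prob(r_i\le0)$. Reading the path from both ends, we get $\E s_u=\sum_ip_iJ(v_i,u)$, $\E s_v=\sum_jp_jJ(v_j,v)$, and
\[
\E s_us_v=\sum_{i<j}p_ip_jJ(v_i,u)J(v_j,v)+\sum_jp_jJ(v_j,u)J(v_j,v).
\]
Subtracting $\E s_u\E s_v$ and using $p_j(1-p_j)\le1/4$ gives the covariance bound.
Summing over $u$ and $v$ gives $\sigma^2\le W/4$.

On any network, the variables $\E[S\mid\theta_y]-\E S$ are the projections of $S-\E S$ onto mutually orthogonal subspaces. Hence $\sigma^2\ge\sum_y\Var\E[S\mid\theta_y]$.
The variable $\E[S\mid\theta_y]$ takes two values at distance $A_y$ with probability at least $q$ each, so its variance is at least $qA_y^2/2$.
\end{proof}

Now root the tree at any node. For a node $w$ with parent $p$, put
\[
a_w=a(p,w),\qquad b_w=a(w,p),\qquad m_w=m_{w\to p},\qquad \nu_w^2=\Var m_w\in[q(1-q),\tfrac14].
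\]
For each child $z$ of such a node, put $L_{wz}=\beta_w(p,z)$ and $c_{wz}=L_{wz}\nu_z/\nu_w$.
Let $\kappa_w=\sum_zc_{wz}^2$.
For every node $w$, including the root, let $B_w$ be the sum of $a_z$ over its children.
Then $A_w=1+B_w+b_w$, with $b_w=0$ at the root.

The next lemma is a version of two familiar facts about Boolean functions: Bessel's inequality for the linear part, and the weight $2/\pi$ of majority \cite{ODonnell}.

\begin{lemma}\label{lem:kappa}
If a non-root node $w$ has $n\ge1$ children, then $\kappa_w\le(1-2q)^2$ and $\kappa_w\le\kappa+Cn^{-1/2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:noise}, we may regard $w$ as a seed with probability $q$, as immune with probability $q$, and as having some random threshold $\theta'$ otherwise.
Let $Z=\sum_zm_z$ and $x=\Prob(Z\ge\theta')$.
Then $\E m_w-\frac12=(1-2q)(x-\frac12)$, so $\nu_w^2\ge x(1-x)$. Also,
\[
L_{wz}\nu_z^2=\Cov(m_w,m_z)=(1-2q)\Cov(\ind\{Z\ge\theta'\},m_z).
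\]
The $m_z$ are independent, so Bessel's inequality gives $\sum_zL_{wz}^2\nu_z^2\le(1-2q)^2x(1-x)$. This is the first bound.

For the second, we may assume that $n$ is large.
Let $s^2=\sum_z\nu_z^2\ge cn$ and $t=(\theta'-\E Z)/s$.
Removing $m_z$ changes the mean and the standard deviation of $Z$ by at most $1$. By (T1),
\[
L_{wz}=(1-2q)\Prob(Z-m_z=\theta'-1)\le(1-2q)\big(\E\phi(t)/s+C/s^2\big),
\]
and $x=1-\E\Phi(t)+O(1/s)$.
The square $[-|t|,|t|]^2$ lies in the disk of radius $\sqrt2|t|$.
Comparing their Gaussian measures gives $(2\Phi(t)-1)^2\le1-e^{-t^2}$, that is, $\phi^2\le\frac2\pi\Phi(1-\Phi)$.
By Cauchy--Schwarz, $(\E\phi(t))^2\le\frac2\pi x(1-x)+C/s$.
Therefore $\sum_zL_{wz}^2\nu_z^2\le\kappa\,x(1-x)+C/s$, and we divide by $\nu_w^2$.
\end{proof}

\begin{lemma}\label{lem:W}
For every choice of the root, $W\le C(N+\sum_wB_w^2)$ and $\sum_wB_w^2\le C\Delta N$.
\end{lemma}

\begin{proof}
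Vectors and matrices are indexed by the non-root nodes, undefined entries are $0$, and norms are Euclidean.
The rows of $(c_{wz})$ have disjoint supports, so its norm is at most $1-2q$ by Lemma~\ref{lem:kappa}.
(Shriver \cite{Shriver} uses the same observation for broadcast models.)
The matrix $L$ is its conjugate by $\operatorname{diag}(\nu_w)$. Hence
\[
\|(I-L)^{-1}\|=\|(I-L^{\top})^{-1}\|\le C.
\]
By \eqref{eq:rec}, the entries of $a-La$ lie in $[0,1]$.
Thus $\|a\|^2\le CN$ and $\sum_wB_w^2\le\Delta\|a\|^2\le C\Delta N$.

For a child $z$ of $w$, \eqref{eq:rec} and reciprocity give
\[
(b-L^{\top}b)_z=\beta_w(z)+\sum_{z'}\beta_w(z,z')\,a_{z'},
\]
where $z'$ runs over the other children of $w$.
All messages have means in $[q,1-q]$, so $\beta_w(z,z')\le Cd_w^{-1/2}$ by (T1).
The right side therefore lies between $0$ and $1+Cd_w^{-1/2}B_w$.
It follows that $\|b\|^2\le C(N+\sum_wB_w^2)$, and we conclude with $A_w=1+B_w+b_w$.
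\end{proof}

\subsection*{S3. The tails: proof of Theorem~\ref{thm:tail}}

A \emph{piece} is a connected set $P$ of nodes whose set $\partial P$ of outside neighbors has at most two elements.
The whole tree is a piece.
Such decompositions are standard in tree algorithms \cite{AHLT}.

\begin{lemma}\label{lem:split}
Give the nodes of a piece $P$ positive weights, and let $m\ge1$ be an integer.
There is a set $K\subseteq P$ with $|K|\le2m$ such that every component of $P\setminus K$ is a piece and carries at most a fraction $1/m$ of the weight of $P$.
\end{lemma}

\begin{proof}
Root $P$. Repeatedly mark a lowest node whose remaining subtree carries more than a fraction $1/m$ of the original weight, and discard that subtree.
Fewer than $m$ nodes are marked, and deleting them leaves components of the required weight.
The smallest subtree that contains $\partial P$ and the marked nodes has fewer than $m$ branching nodes, all of them in $P$.
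Let $K$ consist of the marked nodes and these branching nodes.
A component of $P\setminus K$ with three outside neighbors would contain a branching node, which is impossible.
\end{proof}

Put $W_P=\sum_{v\in P}A_v^2$.
For $\eta\in\{0,1\}^{\partial P}$, let $S_P^\eta$ be the number of active nodes in $P$ when $\partial P$ is pinned to $\eta$.
By Lemma~\ref{lem:path} and \eqref{eq:pin},
\begin{equation}\label{eq:varP}
\Var S_P^\eta\le q^{-4}W_P/4 .
\end{equation}
Apply Lemma~\ref{lem:split} with weights $A_v^2$.
For $j\in\{0,1\}$, let $S^j$ be the number of active nodes in $P$ when, in addition, all of $K$ is pinned to $j$.
Then $S^j=j|K|+\sum_QS_Q^j$, with independent contributions $S_Q^j$ from the components $Q$ of $P\setminus K$. We have
\begin{equation}\label{eq:sandwich}
S^0\le S_P^\eta\le S^1,\qquad \E(S^1-S^0)\le q^{-1}\sum_{y\in K}A_y\le q^{-1}\sqrt{2mW_P}.
\end{equation}
To see the bound on the mean, switch the nodes of $K\cap\partial Q$ one at a time.
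When $y$ is switched, at most one other node of $\partial Q$ is pinned.
By \eqref{eq:pin}, the mean contribution of $Q$ grows by at most $q^{-1}\sum_{u\in Q}J(y,u)$.
Now sum over $Q$ and $y$, and use $J(y,y)=1$ for the nodes of $K$.

Let $\psi_P(\lambda)=\max_\eta\log\E\exp(\lambda(S_P^\eta-\E S_P^\eta))$ and $t=|\lambda|\sqrt{W_P}$.
Using $S^1$ for $\lambda>0$ and $S^0$ for $\lambda<0$, we obtain from \eqref{eq:sandwich}
\begin{equation}\label{eq:psi}
\psi_P(\lambda)\le q^{-1}\sqrt{2m}\,t+\sum_Q\psi_Q(\lambda).
\end{equation}

\begin{lemma}\label{lem:mgf}
For every piece $P$ and all real $\lambda$, we have $\psi_P(\lambda)\le C\lambda^2W_P$.
There is also a constant $t_0=t_0(q)>0$ such that, for $t\le t_0$ and $Y=S_P^\eta-\E S_P^\eta$,
\begin{equation}\label{eq:small}
\log\E e^{\lambda Y}\le\tfrac12\lambda^2\Var Y+Ct^3 .
\end{equation}
\end{lemma}

\begin{proof}
Let $C_1=q^{-4}/8$. Choose $t_0>0$ with $2t_0/q+C_1t_0^2\le1/20$, and let $C_2=1/(2t_0^3)$.
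We first prove
\begin{equation}\label{eq:cubic}
\psi_P(\lambda)\le C_1t^2+C_2t^3
\end{equation}
by induction on $|P|$. Take $m=2$ in \eqref{eq:psi}.
The components are strictly smaller than $P$, and there are none if $|P|=1$. The induction hypothesis gives
\[
\psi_P(\lambda)\le2t/q+C_1t^2+C_2t^3/\sqrt2 .
\]
If $t\ge t_0$, then $2t/q\le C_2t^3/10$, and \eqref{eq:cubic} follows.
At $t=t_0$, the right side is at most $\frac1{20}+\frac1{2\sqrt2}<\log\frac32$.
For $0<t<t_0$, put $s=t/t_0$. The inequality
\[
e^{sy}\le1+sy+\tfrac12s^2y^2+s^3(e^y-1-y)
\]
holds for $y\ge0$ by comparing power series. It holds for $y<0$ even without the last term, which is nonnegative.
Setting $y=\lambda Y/s$ and taking expectations gives
\[
\E e^{\lambda Y}\le1+\tfrac12\lambda^2\Var Y+\tfrac12s^3 .
\]
This proves \eqref{eq:small} and, by \eqref{eq:varP}, completes the induction.

For $t\le1$, \eqref{eq:cubic} gives $\psi_P(\lambda)\le(C_1+C_2)t^2$.
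For $t>1$, take $m=\lceil t^2\rceil$ in \eqref{eq:psi}.
Every component has $|\lambda|\sqrt{W_Q}\le1$, so $\psi_P(\lambda)\le(2/q+C_1+C_2)t^2$.
\end{proof}

Theorem~\ref{thm:tail} follows from Lemmas~\ref{lem:path}, \ref{lem:W} and \ref{lem:mgf} and Chernoff's bound.
Lemma~\ref{lem:mgf} also gives $\|S_P^\eta-\E S_P^\eta\|_8\le C\sqrt{W_P}$, where $\|\cdot\|_p$ is the $L^p$ norm.

\subsection*{S4. The Gaussian criterion: proof of Theorem~\ref{thm:clt}}

\begin{lemma}\label{lem:compare}
Let $X\le X'$ and $\delta=\E(X'-X)$. Suppose that $\|X-\E X\|_8$ and $\|X'-\E X'\|_8$ are at most $\sqrt\omega$.
Then $|\Var X'-\Var X|\le C\delta^{3/4}\omega^{5/8}$.
\end{lemma}

\begin{proof}
This is trivial if $\delta>\sqrt\omega$.
Otherwise, let $U=X'-X$ and $Y=X+X'-\E(X+X')$. Then $\|U\|_2\le3\sqrt\omega$, and H\"older's inequality gives
\[
|\Var X'-\Var X|=|\E UY|\le(\E U)^{3/4}(\E UY^4)^{1/4}\le\delta^{3/4}\|U\|_2^{1/4}\|Y\|_8 .\qedhere
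\]
\end{proof}

In the rest of this section, all cascade sizes and avalanches are measured in units of $\sqrt W$.
Thus $\sum_vA_v^2=1$ and $q/2\le\sigma^2\le1/4$.
We use \eqref{eq:sandwich} with $P=V$.

\paragraph{The upper bound.}
We may assume that $\alpha$ is small. Take $m=\lceil\alpha^{-2/3}\rceil$.
Then $\E(S-S^0)\le2m\alpha/q\le C\alpha^{1/3}$.
By Lemma~\ref{lem:compare}, $\tau^2=\Var S^0$ satisfies $|\sigma^2-\tau^2|\le C\alpha^{1/4}$. In particular, $\tau\ge c$.
By (T2), the distance of $S^0-\E S^0$ from $\mathcal N(0,\tau^2)$ is at most $C\sum_QW_Q^{3/2}\le Cm^{-1/2}$.
The triangle inequality gives the bound $C\alpha^{1/4}$.

\paragraph{Necessity.}
Suppose that $\hat S\to\mathcal N(0,1)$ but $\alpha\not\to0$.
For each $m$, let $\tau_m^2=\Var S^1$.
Pass to a subsequence along which $\sigma^2$ and every $\tau_m^2$ converge, and the $i$-th largest avalanche converges to some $x_i$ for every $i$, with $x_1>0$.
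Since $\sum_ix_i^2\le1$,
\[
\epsilon_m:=m^{-1/2}\sum_{i\le2m}x_i\longrightarrow0\qquad(m\to\infty).
\]
The estimates below are understood in the limit $N\to\infty$ with $m$ fixed.
By \eqref{eq:sandwich}, $\E(S^1-S^0)\le\epsilon_m\sqrt m/q$.

We first bound $\sigma^2$ from above.
Take $\lambda=h\sqrt m$ with $0<h\le t_0$.
By Theorem~\ref{thm:tail}, the exponential moments converge, so $\log\E e^{\lambda(S-\E S)}\to\lambda^2\sigma^2/2$.
Using $S\le S^1$, applying \eqref{eq:small} to every component, and dividing by $\lambda^2/2$, we find
\begin{equation}\label{eq:above}
\sigma^2\le\tau_m^2+C\epsilon_m/h+Ch .
\end{equation}

Next, we bound $\sigma^2$ from below.
Partition $V$ into blocks, namely the components of $V\setminus K$ and the single nodes of $K$.
Let $S_Q$ count the active nodes of the original cascade in the block $Q$.
For a component $Q$, let $\delta_Q=\E(S_Q^1-S_Q^0)$. Then
\[
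\Var S_Q\ge\Var S_Q^1-C\delta_Q^{3/4}W_Q^{5/8}.
\]
If $\delta_Q>\sqrt{W_Q}$, this follows from \eqref{eq:varP}.
Otherwise, $S_Q^0\le S_Q\le S_Q^1$ implies $\|S_Q-\E S_Q\|_8\le C\sqrt{W_Q}$, and Lemma~\ref{lem:compare} applies.
By H\"older's inequality, the error terms sum to at most $C(\sum\delta_Q)^{3/4}(\sum W_Q^{5/2})^{1/4}\le C\epsilon_m^{3/4}$.

Let $y$ have the largest avalanche, and let $j_Q$ be the part of $A_y$ that lies in the block $Q$.
Conditioning on $\theta_y$ and using (T3), we get
\[
\Cov(S_Q,S_{Q'})\ge\Cov\big(\E[S_Q\mid\theta_y],\E[S_{Q'}\mid\theta_y]\big)\ge q^2j_Qj_{Q'} .
\]
The last step uses $\Cov(f(\theta),g(\theta))=\frac12\E(f(\theta)-f(\tilde\theta))(g(\theta)-g(\tilde\theta))$ for an independent copy $\tilde\theta$.
If $Q$ is a component and $w$ is its node closest to $y$, the product formula gives $j_Q\le A_w\le m^{-1/2}$.
If $Q$ is a single node, then $j_Q\le N^{-1/2}$.
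Since $\sum_Qj_Q=A_y$, summing all variances and covariances yields
\[
\sigma^2\ge\tau_m^2-C\epsilon_m^{3/4}+q^2x_1(x_1-m^{-1/2}).
\]
Compare this with \eqref{eq:above}, and let $m\to\infty$ and then $h\to0$. We obtain $x_1=0$, a contradiction. \qed

\subsection*{S5. The extremal problem: proof of Theorem~\ref{thm:hub}(a)}

Root the tree at a node $r$ with the largest avalanche.
Let $H=C_0\Delta/\alpha^2$, where $C_0=C_0(q)$ is sufficiently large, and let $\ell=\log(H/\log H)$.
Then $H\ge\Delta$ and $1\le\frac12\log H\le\ell\le\log H$. We will show that
\begin{equation}\label{eq:goal}
\log A_r^2\le\frac{\ell^2}{2\gamma}+C\ell .
\end{equation}
This suffices. Indeed, $N\le W\le HA_r^2$, so $\log N$ obeys the same bound with another constant.
Hence $\ell\ge\sqrt{2\gamma\log N}-C$ and $H=e^\ell\log H\ge c\Delta^*(N)$, as claimed.
To prove \eqref{eq:goal}, we may assume $A_r\ge2$.

\paragraph{Effective degrees.}
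Put $g_z=a_z/\nu_z$. With sums over the children $z$ of $w$, define
\[
G_w^2=\sum_zg_z^2,\qquad k_w=\Big(\sum_zg_z\Big)^2\Big/G_w^2\quad\text{if }G_w>0 .
\]
The effective degree $k_w$ lies between $1$ and the number of children of $w$.
At the root, $A_r\le2B_r\le\sum_zg_z\le\sqrt\Delta\,G_r$.
At every other node, \eqref{eq:rec} and Cauchy--Schwarz give
\[
g_w\le C+\sum_zc_{wz}g_z\le C+\sqrt{\kappa_w}\,G_w .
\]
Call a non-root node \emph{large} if $g_w>H$.
For a large node, $G_w^2\ge g_w^2(1-C/H)^2/\kappa_w$.
Put $\gamma_w=\min\{\gamma,\log(G_w^2/g_w^2)\}$ and $\gamma_*=-\log(1-2q)\in(0,\gamma)$.
Since $H$ is large and $k_w\le H$, Lemma~\ref{lem:kappa} gives
\begin{equation}\label{eq:gammaw}
\gamma_*\le\gamma_w\le\gamma,\qquad \gamma_w\ge\gamma-Ck_w^{-1/2}.
\end{equation}
In particular, $g_w\le G_w$ and $k_wg_w^2\le(\sum_zg_z)^2\le CA_w^2$ at large nodes.

\paragraph{A random path.}
Start at $w_0=r$, and move from $w$ to its child $z$ with probability $g_z^2/G_w^2$.
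Stop at the first node $w_n$ with $n\ge1$ that is not large.
Write $k_i=k_{w_i}$, $\gamma_i=\gamma_{w_i}$ and $\Gamma_i=\sum_{0<j<i}\gamma_j$.
The probability of a given initial segment $w_0,\dots,w_i$ is
\[
\frac{g_{w_i}^2}{G_r^2}\prod_{0<j<i}\frac{g_{w_j}^2}{G_{w_j}^2}\le\frac{g_{w_i}^2}{G_r^2}\,e^{-\Gamma_i}.
\]
Each node is the end of at most one such segment. By the choice of $C_0$,
\begin{equation}\label{eq:budget}
\E\sum_{0<i<n}k_ie^{\Gamma_i}\le\sum_{w\text{ large}}\frac{k_wg_w^2}{G_r^2}\le\frac{C\Delta W}{A_r^2}\le\frac H3 .
\end{equation}
Given that a step is taken from $w_i$, the mean of $1/g_{w_{i+1}}$ is $\sqrt{k_i}/G_{w_i}$.
Hence $g_{w_i}^{-1}\prod_{0\le j<i}k_j^{-1/2}$, for $i\ge1$ and stopped at $n$, is a supermartingale with initial mean $1/G_r$.
Since $g_{w_n}\le H$,
\begin{equation}\label{eq:growth}
\E\prod_{0\le i<n}k_i^{-1/2}\le H/G_r .
\end{equation}
By Markov's inequality, some path makes both random variables in \eqref{eq:budget} and \eqref{eq:growth} at most three times the stated bounds.
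As $k_0\le\Delta\le H$ and $A_r^2\le\Delta G_r^2$, this path satisfies
\begin{equation}\label{eq:goodpath}
\sum_{0<i<n}k_ie^{\Gamma_i}\le H,\qquad A_r^2\le9H^4\prod_{0<i<n}k_i .
\end{equation}

\paragraph{Optimization along the path.}
Below, $i$ ranges over $0<i<n$.
The first inequality in \eqref{eq:goodpath} gives $n\le2+(\log H)/\gamma_*\le C\ell$.
Put $y_i=k_ie^{\Gamma_i-\ell}$ and $\ell_i=\max\{\ell-\Gamma_i,0\}$.
Then $\sum_iy_i\le\log H\le2\ell$ and $\log k_i\le\ell_i+y_i$. We claim that
\[
\log k_i\le(\gamma_i/\gamma)\,\ell_i+y_i+C .
\]
If $k_i\ge\ell_i^2$, this holds because $(\gamma-\gamma_i)\ell_i\le C$ by \eqref{eq:gammaw}.
Otherwise, $\log k_i\le2\log\ell_i\le(\gamma_*/\gamma)\ell_i+C$.

Finally, $\sum_i\gamma_i\ell_i$ is a left Riemann sum of the nonincreasing function $\max\{\ell-x,0\}$, starting at $0$ and with steps of length at most $\gamma$.
It is therefore at most $\ell^2/2+\gamma\ell$.
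Thus $\sum_i\log k_i\le\ell^2/(2\gamma)+C\ell$.
The second inequality in \eqref{eq:goodpath} now gives \eqref{eq:goal}. \qed

\subsection*{S6. The local limit: proof of Theorem~\ref{thm:hub}(b)}

By part (a) and Theorem~\ref{thm:clt}, $\hat S\to\mathcal N(0,1)$.
By Fourier inversion and dominated convergence, it suffices to prove that, for large $N$,
\begin{equation}\label{eq:cf}
|\E e^{itS}|\le e^{-c\sigma|t|}\qquad\text{for }1/\sigma\le|t|\le\pi .
\end{equation}
As in \cite{DT}, we create independence by conditioning.
Consider disjoint node sets $Q$, each with a subset $I_Q$ of at most two nodes that contains every node of $Q$ with a neighbor outside $Q$.
Let $Y_Q$ be the cascade size on $Q\setminus I_Q$ when $I_Q$ is immune.
The events that $I_Q$ is immune are independent and have probability at least $q^2$.
Given which of them occur, the corresponding $Y_Q$ are independent of each other and of the rest of $S$. Hence
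\begin{equation}\label{eq:decouple}
|\E e^{itS}|\le\exp\Big(-q^2\sum_Q\big(1-|\E e^{itY_Q}|\big)\Big).
\end{equation}
Write $D=\Delta^*(N)$. Then $D\to\infty$, and $cN\le\sigma^2\le CDN$ for large $N$.

\paragraph{The range $\sigma|t|\ge D^2$.}
At least half of the nodes have degree at most $2$.
Each of them has at most $1+2\Delta$ nodes within distance $2$.
We can thus choose $cN/D$ of them with disjoint closed neighborhoods.
Take these neighborhoods as the sets $Q$, and let $I_Q$ consist of the neighbors.
Each $Y_Q$ is a Bernoulli variable with mean in $[q,1-q]$, so $1-|\E e^{itY_Q}|\ge ct^2$.
Since $Nt^2/D\ge c\sigma^2t^2/D^2\ge c\sigma|t|$, \eqref{eq:cf} follows.

\paragraph{The range $1\le\sigma|t|\le D^2$.}
For a piece $Q$, let $\sigma_Q^2$ be the variance of the cascade size on $Q$ alone, that is, with $\partial Q$ immune.
Call $Q$ \emph{big} if $|Q|\ge N/D^{15}$.
Since $\log D\le C\sqrt{\log N}$, big pieces satisfy $\Delta^*(|Q|)\ge cD$.
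By part (a), the cascade on a big piece alone has $\alpha=o(1)$, uniformly in the piece.

Make a bounded number of nodes of a big piece $Q$ immune.
Applying \eqref{eq:pin} to one node at a time shows that the mean drops by $o(\sigma_Q)$.
The centered $L^8$ norm stays $O(\sigma_Q)$, because we condition on an event whose probability is bounded below.
By Lemma~\ref{lem:compare},
\begin{equation}\label{eq:stable}
\text{the resulting variance is }(1+o(1))\,\sigma_Q^2 .
\end{equation}

Put $\omega=c_0/t^2$ with a small constant $c_0=c_0(q)\le1$, and let $\Lambda=\sigma^2/\omega$. Then $1\le\Lambda\le D^5$ for large $N$.
Starting from the whole tree, we proceed in rounds.
In each round, we split every piece $Q$ with $\sigma_Q^2>\omega$ by Lemma~\ref{lem:split}, using as weights the squared avalanches of the cascade on $Q$ alone.
By \eqref{eq:varP} and Lemma~\ref{lem:path}, a constant $m$ ensures that every component has variance at most $\sigma_Q^2/4$.
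The process therefore ends after at most $\lceil\log_4\Lambda\rceil$ rounds.

By Theorem~\ref{thm:tail}, a piece that is split has at least $c\omega/D\ge cN/D^6$ nodes, so it is big.
By \eqref{eq:stable}, each round changes $\sum_Q\sigma_Q^2$ by a factor between $1/2$ and $2$. At all times,
\[
\frac{\sigma^2}{2\sqrt\Lambda}\le\sum_Q\sigma_Q^2\le2\sqrt\Lambda\,\sigma^2 .
\]
Thus at most $2\Lambda^{3/2}$ pieces are split in each round, each into at most $CD$ components.
At most $D^{10}$ pieces remain at the end.
Those that are not big have total variance at most $D^{10}\cdot CD\cdot N/D^{15}=o(\sigma^2/\sqrt\Lambda)$.
The final big pieces therefore have total variance at least $c\sigma/|t|$.

For each of them, let $I_Q$ be the set of its nodes that are adjacent to $\partial Q$.
By \eqref{eq:stable}, $\sigma_Q^2/2\le\Var Y_Q\le2\sigma_Q^2$.
Also, $\E|Y_Q-\E Y_Q|^3\le C\sigma_Q^3$ and $|t|\sigma_Q\le\sqrt{c_0}$.
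If $c_0$ is small enough, a Taylor expansion gives $1-|\E e^{itY_Q}|\ge t^2\sigma_Q^2/8$.
Now \eqref{eq:decouple} yields \eqref{eq:cf}. \qed

\subsection*{S7. The construction: proof of Theorem~\ref{thm:hub}(c)}

We use iterated majorities, for which the loss of a factor $2/\pi$ per layer is known from the remedian \cite{RB}.
In this section, constants may also depend on $m$, and $\asymp$ denotes equality up to constant factors.
We may assume $D_N\le\sqrt N$.
Let $D=\lfloor2^{-m}D_N\rfloor$ and $n=\lfloor N/(2^{m+2}D)\rfloor$.

\paragraph{The building block.}
For $j\ge1$, let $k_j$ be the smallest odd integer that is at least $e^{\gamma j}$.
Let $h$ be minimal with $k_1\cdots k_h>n$, and replace $k_h$ by the largest odd integer that is at most $n/(k_1\cdots k_{h-1})$.
Put $n_j=k_1\cdots k_j$ and $n_0=1$. For $1\le j\le h$, we have
\[
k_j\le3e^{\gamma j},\qquad n_j\ge n_{j-1}\ge e^{\gamma j(j-1)/2},\qquad n/3\le n_h\le n .
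\]
In particular, $\gamma h\le\sqrt{2\gamma\log N}+\gamma$, so that
\begin{equation}\label{eq:h}
he^{\gamma h}\le C\Delta^*(N).
\end{equation}

Let $U$ be the tree of height $h$ in which every node at height $j\ge1$ has $k_j$ children.
It has $n_h/n_j$ nodes at height $j$, and at most $3n_h$ nodes in total.
A leaf has threshold $0$, $1$ or $\infty$ with probabilities $\frac12$, $\frac12-q$ and $q$.
A node at height $j\ge1$ has threshold $0$, $(k_j+1)/2$ or $\infty$ with probabilities $q$, $1-2q$ and $q$.
The top node will be attached to a parent outside $U$.

By induction, every upward message equals $1$ with probability $1/2$.
At height $j$, the entries of $L$ are therefore
\[
L_j=(1-2q)\binom{k_j-1}{(k_j-1)/2}2^{1-k_j}.
\]
Wallis' bounds on the central binomial coefficient give $\kappa\le k_jL_j^2\le\kappa(1+1/k_j)$.
Since $\sum_j1/k_j\le C$, the products $\lambda_j=\prod_{i\le j}k_iL_i$ satisfy $\lambda_j^2\asymp n_j\kappa^j$.
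In particular, $\sum_j1/\lambda_j\le C$.
Let $a_j$ be the value of $a_w$ at height $j$.
By \eqref{eq:rec}, $a_0=\frac12-q$ and $0\le a_j-k_jL_ja_{j-1}\le1$.
Hence $a_0\le a_j/\lambda_j\le C$, and
\[
a_j^2\asymp n_j\kappa^j .
\]
At height $j\ge1$, this gives $B_w^2=k_j^2a_{j-1}^2\le Ck_j\kappa^jn_j\le Cn_j$.
By Lemmas~\ref{lem:path} and \ref{lem:W}, the cascade size on $U$ has variance at most $Chn_h$, whether the outside parent is pinned to $0$ or to $1$.
The two means differ by $a_h$.

\paragraph{The tree.}
Take a path of $m$ hubs, numbered $i=0,\dots,m-1$, and attach $2^iD$ copies of $U$ to hub $i$.
This uses at most $m+3N/4$ nodes.
Attach the remaining nodes to hub $0$ as a path.
The hubs and these remaining nodes are seeds or immune with probability $1/2$ each.
By \eqref{eq:h}, all degrees are at most $D_N$ for large $N$.

The hub states $\xi_i$ are independent fair bits.
Given them, $S$ has mean $\text{const}+\sum_i\xi_i(1+2^iDa_h)$ and variance at most $CDhn_h+N\le CDhn_h$. Moreover,
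\[
\frac{Dhn_h}{(Da_h)^2}\le\frac{Che^{\gamma h}}{D}\le\frac{C\Delta^*(N)}{D_N}\longrightarrow0 .
\]
Hence $(S-\text{const})/(Da_h)-\sum_i2^i\xi_i$ tends to $0$ in $L^2$.
The sum $\sum_i2^i\xi_i$ is uniform on $\{0,\dots,2^m-1\}$. \qed

\subsection*{S8. Hub states and loops: proof of Theorem~\ref{thm:loops}}

(a) For $\eta\in\{0,1\}^K$, let $S^\eta$ be the cascade size when $K$ is pinned to $\eta$, and let $\mu(\eta)=\E S^\eta$.
The components of $G-K$ evolve independently under this pinning.
Lemmas~\ref{lem:W} and \ref{lem:mgf} give $\Prob(|S^\eta-\mu(\eta)|\ge x)\le2e^{-cx^2/(DN)}$.
Take a union bound over all $\eta$, and use that $S=S^\eta$ for $\eta=s_K$.

(b) Order the degrees as $d_{(1)}\ge d_{(2)}\ge\cdots$.
Their sum is less than $2N$, so some $j\le n$ satisfies $jd_{(j)}\le2N/\log n$.
Apply (a) to the first $j-1$ nodes with $D=d_{(j)}$, and integrate the tail bound.
This gives a function of $s_K$ that approximates $\rho$ with mean squared error at most $Cjd_{(j)}/N\le C/\log n$.

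(c) Start with a complete binary tree of height $h$.
Replace each link from a parent $u$ to a child $u'$ by three new nodes $x,x',y$ and the links $ux$, $ux'$, $xy$, $x'y$, $yu'$.
Then $N\le8\cdot2^h$, and the maximal degree is $5$.
Give the nodes of type $y$ the nominal threshold $2$, and all other nodes the nominal threshold $1$.
Each node is a seed with probability $q$, is immune with probability $q$, and has its nominal threshold otherwise.

Fix a path $u_0,\dots,u_h$ from the root to a leaf of the binary tree.
Let $X$ consist of $u_1,\dots,u_h$ and the six new nodes directly below each of $u_0,\dots,u_{h-1}$.
With probability $(1-2q)^{7h}$, all nodes in $X$ have their nominal thresholds.
On this event, $u_h$ activates if $u_0$ is a seed.
If $u_0$ is immune, no node of $X$ can be the first in $X$ to activate.
The reason is that only nodes of type $y$ have a neighbor outside $X\cup\{u_0\}$, and each of them has at most one.
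Thus $A_{u_0}\ge2^h(1-2q)^{7h}$.
The lower variance bound in Lemma~\ref{lem:path} holds on every network, so $\sigma^2\ge\frac q2\,4^h(1-2q)^{14h}$.
This exceeds $N^{2-\varepsilon}$ if $q$ is small and $h$ is large. \qed

\end{document}
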